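\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\dv}{div}

\title{The Noise Margin of Sampling-Based MPC: A Sharp Threshold for Safety Under Input Noise and Fast Replanning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much process noise sampling-based model predictive control (MPC) tolerates when it applies the average of its collision-free rollouts, with no safety filter and no backup policy. The system has a smooth Lipschitz drift, a constant input matrix, and unbounded inputs, it satisfies a bracket condition, and its disturbances enter through the inputs. The obstacles form an arbitrary closed set in space and time. Let $W$ and $\Sigma$ be the intensities of the process noise and of the sampled perturbations. If the controller averages a fixed number $K$ of accepted rollouts and $W\prec(2-1/K)\Sigma$, then the probability of a collision during the mission tends to zero with the replanning period. This holds from every feasible initial state and under every bounded error in the input channel. For model predictive path integral (MPPI) control with a collision cost and a batch of any fixed size, redrawn when all its rollouts collide, the condition is $W\prec\Sigma$. The infinite-sample, continuous-time law is safe with probability one if $0\prec W\prec2\Sigma$. All three constants are sharp: above them, an integrator collides with a flat wall with positive probability.
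\end{abstract}

\section{Introduction}
Rovers, aerial vehicles, and spacecraft can avoid obstacles by simulating randomly perturbed inputs and applying a weighted average of them~\cite{kappen,williams,nakka}. Stochastic optimal control justifies this rule when there are infinitely many samples and the plant is driven by the same noise as the rollouts. The closed loop is then the rollout process conditioned to avoid the obstacles~\cite{doob}. Implemented controllers leave this setting in three ways. First, the sampling covariance is tuned independently of the process noise, and the model has errors. Second, the budget is small: the rover in~\cite{nakka} uses $15$ rollouts. Third, the plant follows an average of rollouts, which can lie inside a nonconvex obstacle that each rollout avoids. Contraction-certified sampling-based MPC (CS-MPC)~\cite{nakka} therefore filters the average, and its mission-level guarantee assumes a feasible backup policy and a conditionally valid error quantile. This leaves open whether the average itself is safe, and against how much noise.

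We answer this question in the limit of fast replanning, for unbounded inputs and disturbances that enter through the inputs. The average is safe if the process noise and the sampling error together have less than twice the covariance of the sampled perturbations. This condition does not involve the shape or motion of the obstacles, the dimension, or the drift. Table~\ref{tab:margins} lists the resulting margins.

Under the smoothness and bracket conditions of Assumption~\ref{ass:reg}, we prove the following.
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item With continuous replanning and nondegenerate total noise below the margin, the closed loop avoids every closed obstacle set with probability one, from every feasible state and under every bounded input error (Theorem~\ref{thm:main}).
\item With a fixed number of averaged rollouts or a fixed batch size, the mission risk tends to zero with the replanning period. With high probability, the expected number of rollouts per step stays below a bound that is independent of the period (Theorem~\ref{thm:finite}).
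\item Every noise matrix that exceeds the margin in some direction causes collisions for an integrator next to a wall, however fast it replans (Theorem~\ref{thm:sharp}).
\item For isotropic noise, the infinite-sample law has a sharp joint margin in actuator gain and noise level (Proposition~\ref{prop:gain}).
\end{enumerate}
We give no convergence rate in b), and we do not decide the cases that lie exactly on a margin.

\begin{table}[t]
\centering
\caption{Noise margins under fast replanning. $W$: process-noise intensity; $\Sigma$: sampling intensity.}
\label{tab:margins}
\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\toprule
Rule & Safe if & Can collide if\\
\midrule
Batch of any size & $W\prec\Sigma$ & $W\not\preceq\Sigma$\\
$K$ accepted rollouts & $W\prec(2-\frac1K)\Sigma$ & $W\not\preceq(2-\frac1K)\Sigma$\\
Infinite samples & $0\prec W\prec2\Sigma$ & $W\not\preceq2\Sigma$\\
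\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
The finite-sample analyses in~\cite{yoon22,yoon26,nakka} bound the distance between the weighted input and its population value, and make it small by increasing the budget. Suboptimality is bounded for smooth problems in~\cite{homburger}, and for nonconvex, nonsmooth problems with finitely many samples in~\cite{lei,fiedler}. These three works assume a unique global minimizer, which excludes a tie between two routes around an obstacle. Failures of the average have been addressed by clustering the rollouts~\cite{liu} and by barrier filters~\cite{nakka,coker}, and robust MPPI~\cite{gandhi} bounds the growth of the free energy under disturbances. We treat the sampling error as a noise that does not vanish, and we need neither a unique optimum nor a filter.

Doob's transform~\cite{doob} covers matched noise. Azangulov et al.~\cite{azangulov} use Girsanov's theorem to show that a guided diffusion, which has matched noise and an amplified conditioning drift, ends in the support of its target. These are the closest safety results that we know. They do not extend to a different noise covariance, because the path laws of the plant and of the rollouts are then mutually singular. Our noise margin is a counterpart of the gain margin of the linear-quadratic regulator~\cite{kalman}.

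The proof draws on three earlier ideas. Rantzer~\cite{rantzer} certifies almost all trajectories through a divergence inequality. Chaintron and Daudin~\cite{chaintron} bound the integrated Laplacian of a value function by an entropy change, in order to obtain vanishing-viscosity rates. Time reversal shows that finite-energy diffusions avoid the zeros of their density~\cite{zheng}, and it gives the forward and backward martingale decomposition of Lyons and Zheng~\cite{lyons}. We combine these tools to control a solution of the rollout equation along a process with a different diffusion matrix.

\subsubsection*{Organization}
Sections~\ref{sec:problem} and~\ref{sec:prelim} give the problem and the preliminaries, and Section~\ref{sec:method} describes the controller. Section~\ref{sec:main} proves safety, Section~\ref{sec:examples} proves sharpness, and Section~\ref{sec:conclusion} concludes.

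\section{Problem Description}
\label{sec:problem}
This section defines the plant, the rollouts, and the safety requirement. On a mission interval $[0,T]$, the plant is
\begin{equation}
dx_t=\bigl[F(t,x_t)+B(u_t+d_t)\bigr]dt+B\Theta^{1/2}dw_t,
\label{eq:plant}
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^m$, and $w$ is a standard Brownian motion. The drift $F$ includes any tracking feedback that is used inside the rollouts, such as the contracting feedback of~\cite{nakka}. The error $d_t$ collects the effects of an unknown mission parameter, deadband, and quantization. It is \emph{admissible} if it is progressively measurable and $|d_t|\leq\bar d$ for a constant $\bar d$. It may thus be chosen adversarially from the past, and the controller does not know $\bar d$.

We scale the inputs so that the sampled perturbations have unit intensity. If the sampling and process-noise intensities before scaling are $\Sigma\succ0$ and $W\succeq0$, then
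\begin{equation*}
\Theta=\Sigma^{-1/2}W\Sigma^{-1/2}.
\end{equation*}
A rollout from $(t,x)$ is driven by an independent standard Brownian motion $\beta$:
\begin{equation}
dX_s=F(s,X_s)\,ds+B\,d\beta_s,\qquad X_t=x.
\label{eq:rollout}
\end{equation}
The obstacles form a closed set $\Ob\subset[0,T]\times\R^n$. A rollout has weight $\omega=0$ if $(s,X_s)\in\Ob$ for some $s\in[t,T]$, and otherwise
\begin{equation}
\omega=\exp\Bigl(-\int_t^Tc(s,X_s)\,ds-c_T(X_T)\Bigr),
\label{eq:weight}
\end{equation}
where $c,c_T\geq0$ are the mission costs divided by the temperature. We set $\psi(t,x):=\E[\omega]$ and $\D:=\{\psi>0\}$.

A pair $(t,x)$ is \emph{feasible} if some continuous input steers $\dot x=F+Bu$ from $(t,x)$ up to time $T$ without meeting $\Ob$. The map $\beta\mapsto X$ is continuous in the uniform norm, so the safe driving paths form an open set. Since Wiener measure has full support and $C^1$ paths are dense, $\D$ is exactly the set of feasible pairs. For the same reason, no controller is safe from an infeasible pair.

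\begin{problem}[Noise margin]
Find the matrices $\Theta$ for which a controller that applies the average of its rollouts, and replans fast enough, achieves
\begin{equation}
\Pr\bigl((t,x_t)\notin\Ob\text{ for all }t\in[0,T]\bigr)\geq1-\delta_{\mathrm{mis}}
\label{eq:goal}
\end{equation}
for every closed $\Ob$, feasible $(0,x_0)$, admissible $d$, and $\delta_{\mathrm{mis}}>0$.
\end{problem}

\section{Preliminaries}
\label{sec:prelim}
This section states the regularity assumption, replaces the obstacle by smooth penalties, and recalls time reversal.

\subsection{Regularity}
For a scalar function $v$ and an $\R^m$-valued function $p$, write $\nabla_Bv:=B^\top\nabla v$, $\dv_Bp:=\dv(Bp)$, and $|p|_M^2:=p^\top Mp$. The rollout generator is
\begin{equation*}
\Lg v:=\partial_tv+F\cdot\nabla v+\tfrac12\dv_B\nabla_Bv.
\end{equation*}
A function is \emph{regular} if it is smooth and, on bounded time intervals, bounded together with each of its spatial derivatives.

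\begin{assumption}[Dynamics and costs]
\label{ass:reg}
The drift $F$ is smooth on $\R\times\R^n$, the functions $\partial_xF$, $c$, and $c_T$ are regular, and $B$ is constant with full column rank. The columns of $B$ and the field $\partial_t+F\cdot\nabla$ generate a Lie algebra that spans $\R^{n+1}$ at every point.
\end{assumption}

The bracket condition holds for fully actuated systems, for controllable linear systems, and for mechanical systems $\ddot r=a(t,r,\dot r)+u$. By H\"ormander's theorem~\cite{hormander}, if smooth fields $Y_0,\ldots,Y_m$ satisfy the bracket condition and $f$ is smooth, then every distributional solution of $(\sum_{i\geq1}Y_i^2+Y_0+f)v=0$ is smooth. By the closed graph theorem, a bounded and pointwise convergent sequence of solutions then converges locally uniformly with all derivatives.

\subsection{Smooth Approximation of the Obstacle}
The function $\psi$ can be discontinuous on the boundary of $\Ob$. The next lemma lets us work with smooth functions instead.

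\begin{lemma}[Penalized mean weights]
\label{lem:approx}
The function $\psi$ is smooth outside $\Ob$. There are regular functions $\psi_j$ with $0<\inf\psi_j\leq\psi_j\leq1$ and $\psi_j(T,\cdot)\leq e^{-c_T}$ such that:
\begin{enumerate}
\item[(i)] $\psi_j\to\psi$ at every point of $[0,T]\times\R^n$, and locally uniformly with all derivatives outside $\Ob$;
\item[(ii)] $\Lg\psi_j\geq c\psi_j$, with equality at distance greater than $2/j$ from $\Ob$;
\item[(iii)] $\nabla_B\psi_j$ is Cauchy in $L^2([0,T]\times\{|x|\leq R\})$ for every $R$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose a regular $\chi_j$ with values in $[0,1]$ that equals $1$ within distance $1/j$ of $\Ob$ and $0$ beyond distance $2/j$. Let $\tilde\psi_j$ be the mean weight with no obstacle and with the costs $c+j^4\chi_j$ and $c_T+j\chi_j(T,\cdot)$. It is regular and bounded away from zero, and the Feynman--Kac formula gives (ii).

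A rollout that misses $\Ob$ has positive distance from it, so its penalty vanishes for large $j$. Rollouts are H\"older continuous with exponent $1/3$. Hence, for $t<T$, a rollout that meets $\Ob$ spends a time of order at least $j^{-3}$ in $\{\chi_j=1\}$, and its penalty diverges. The case $t=T$ is immediate. Dominated convergence gives $\tilde\psi_j\to\psi$ pointwise.

H\"ormander's theorem now gives the smoothness of $\psi$ and the rest of (i) for $t<T$; this includes $t=0$, since the definitions extend to $t<0$. Near $t=T$, subtract the mean weight of the obstacle-free problem and extend the difference by zero to $t>T$. Outside the support of $\chi_j$, the extension is continuous and solves $(\Lg-c)v=0$, so the same argument applies.

Finally, (ii) gives $|\nabla_B\tilde\psi_j|^2\leq\Lg(\tilde\psi_j^2)$. Integrating by parts against a spatial cutoff bounds $\nabla_B\tilde\psi_j$ in $L^2$ on every ball, and hence in one $L^2$ space with a positive weight. By weak compactness and Mazur's lemma, there are finite convex combinations $\psi_j$ of $\{\tilde\psi_l\}_{l\geq j}$ that satisfy (iii). All the other properties are preserved by such combinations.
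\end{IEEEproof}

\subsection{Time Reversal}
Let $A(t,x)$ be a regular symmetric matrix with $\underline aI\preceq A\preceq\bar aI$ and $\underline a>0$. Let $\Q$ be the path measure of the diffusion with generator
\begin{equation}
F\cdot\nabla+\tfrac12\dv_B(A\nabla_B\,\cdot\,),
\label{eq:ref}
\end{equation}
where $x_0$ is distributed by Lebesgue measure. Let $\widehat\Q$ be the measure under which $x_T$ is distributed by Lebesgue measure and $s\mapsto x_{T-s}$ has the generator~\eqref{eq:ref}, evaluated at time $T-s$, with $F$ replaced by $-F$.

Under $\Q$, write the martingale part of $x$ as $\int BA^{1/2}dw$. For a regular field $p$, set
\begin{equation*}
M_t^p:=\int_0^tp^\top A^{-1/2}dw,\qquad\langle M^p\rangle_t=\int_0^t|p|_{A^{-1}}^2\,ds.
\end{equation*}
Let $\widehat M^p$ be the corresponding martingale of the reversed path under $\widehat\Q$. The following is the decomposition of~\cite{lyons}, in the form that we need.

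\begin{lemma}[Forward and backward martingales]
\label{lem:reverse}
We have $d\widehat\Q=\exp(\int_0^T\dv F\,dt)\,d\Q$. Every time marginal of $\Q$ has a density bounded by $e^{T\|\dv F\|_\infty}$. For every regular $p$,
\begin{equation}
\int_0^t\dv_Bp\,ds=-M_t^p-\bigl(\widehat M_T^p-\widehat M_{T-t}^p\bigr).
\label{eq:lz}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The adjoint of~\eqref{eq:ref} with respect to Lebesgue measure is the reversed generator minus $\dv F$. The Feynman--Kac formula and the Markov property give the first claim for all finite-dimensional distributions. The same identity on $[0,t]$ bounds the marginals.

Since $B$ has full column rank, the path determines a process $z$ through $dx=F\,dt+B\,dz$. Under $\Q$, the drift of $z_i$ is $\frac12\sum_k(\nabla_B)_kA_{ki}$. Converting to It\^o form gives
\begin{equation*}
I_t:=\int_0^t(A^{-1}p)^\top\!\circ dz=M_t^p+\tfrac12\int_0^t\dv_Bp\,ds.
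\end{equation*}
The Stratonovich integral $I_t$ is a limit in measure of trapezoidal sums, and these sums change sign under time reversal. The measures $\Q$ and $\widehat\Q$ are equivalent, so the same computation for the reversed path gives $-I_t=\widehat M_T^p-\widehat M_{T-t}^p+\frac12\int_0^t\dv_Bp\,ds$. Adding the two identities proves~\eqref{eq:lz}.
\end{IEEEproof}

\section{Main Algorithm: Averaging the Accepted Rollouts}
\label{sec:method}
This section describes the controller and computes the mean and covariance of its input.

\subsection{Online Procedure}
The controller replans at $t_k=k\dt$, where $\dt=T/N$, using Algorithm~\ref{alg:main}. If $c=c_T=0$, the \emph{batch rule} is the MPPI update with an infinite collision cost and zero-mean perturbations, redrawn when that update is undefined. With other costs, each weight is replaced by a Bernoulli variable with the same mean. The \emph{quota rule} fixes the number of accepted rollouts instead. We count the mission as failed if the state becomes infeasible.

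\begin{algorithm}[t]
\caption{One replanning step}
\label{alg:main}
\begin{algorithmic}[1]
\Require State $x_{t_k}$, and a batch size $N_s$ or a quota $K$
\State $\mathcal B_k\gets\emptyset$
\Repeat
\State Draw $N_s$ rollouts (batch) or one rollout (quota)
\State Add each to $\mathcal B_k$ with probability $\omega$
\Until{$|\mathcal B_k|\geq1$ (batch) or $|\mathcal B_k|=K$ (quota)}
\State $\xi_k\gets|\mathcal B_k|^{-1}\sum_{b\in\mathcal B_k}\bigl(\beta^{(b)}_{t_{k+1}}-\beta^{(b)}_{t_k}\bigr)$
\State Apply $u_t=\xi_k/\dt$ on $[t_k,t_{k+1})$
\end{algorithmic}
\end{algorithm}

\subsection{Sampling Error as Noise}
Let $u^\circ:=\nabla_B\log\psi$ be the path integral law~\cite{kappen} on $\D$. When the acceptance probability is $\psi=q$, define $\nu(q):=\E[1/|\mathcal B_k|]$. The quota rule has $\nu\equiv1/K$. The next lemma shows that $\nu$ is the intensity of the sampling error.

\begin{lemma}[Moments of the applied input]
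\label{lem:moments}
For the batch rule, $\nu$ is smooth on $[0,1]$, with $\nu(0)=1$ and $\nu(1)=1/N_s$. Both rules satisfy
\begin{equation}
0\leq-q\nu'(q)\leq4\nu(q).
\label{eq:nu}
\end{equation}
Conditionally on the past, and uniformly for $(t_k,x_{t_k})$ in a compact subset of $\D$,
\begin{equation}
\begin{gathered}
\E[\xi_k]=u^\circ\dt+o(\dt),\qquad\E|\xi_k|^4=O(\dt^2),\\
\E[\xi_k\xi_k^\top]=\nu(\psi)I\dt+o(\dt).
\end{gathered}
\label{eq:moments}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Under the batch rule, $|\mathcal B_k|$ is a binomial variable conditioned to be positive. This family has a monotone likelihood ratio, so $\nu'\leq0$. With $J\sim\operatorname{Bin}(N_s-1,q)$, size biasing gives
\begin{equation*}
\nu(q)=\E[(1+J)^{-2}]\big/\E[(1+J)^{-1}].
\end{equation*}
The denominator is nonincreasing in $q$. For $f(i)=(1+i)^{-2}$ and $i\geq1$, we have $i(f(i-1)-f(i))\leq3f(i)$. Therefore
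\begin{equation*}
-q\tfrac{d}{dq}\E f(J)=\E\bigl[J(f(J-1)-f(J));\,J\geq1\bigr]\leq3\E f(J),
\end{equation*}
which proves~\eqref{eq:nu}.

Let $\Delta\beta$ be the first increment of a rollout. Acceptance reweights the first step by the bounded density $Y=\E[\omega\mid\beta_s,\,s\leq t_{k+1}]/\psi(t_k,x_{t_k})$. Outside an event whose probability is smaller than every power of $\dt$, this step stays in a fixed compact subset of $\D$, and the numerator of $Y$ equals $e^{-\int_{t_k}^{t_{k+1}}c}\,\psi(t_{k+1},X_{t_{k+1}})$. Taylor's formula gives $\|Y-1-u^\circ\cdot\Delta\beta\|_{L^2}=O(\dt)$. An accepted increment thus has mean $u^\circ\dt+o(\dt)$, second moment $I\dt+o(\dt)$, and fourth moment $O(\dt^2)$. Given their number, the accepted rollouts are independent with this law, which proves~\eqref{eq:moments}.
\end{IEEEproof}

These moments lead to the \emph{continuous-replanning closed loop}
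\begin{equation}
\begin{gathered}
dx_t=\bigl[F+B(u^\circ+d_t)\bigr]dt+BA^{1/2}dw_t,\\
A(t,x):=\Theta+\nu(\psi(t,x))I.
\end{gathered}
\label{eq:limit}
\end{equation}
The infinite-sample law is the case $\nu\equiv0$. The coefficients are smooth on $\D$, which is open in $[0,T]\times\R^n$. Let $\mathcal K_i$ be increasing compact sets whose relative interiors exhaust $\D$. Let $\tau_i$ be the first time in $[0,T]$ at which $(t,x_t)$ leaves the interior of $\mathcal K_i$, with $\tau_i=\infty$ if there is none. Equation~\eqref{eq:limit} has a solution up to $\zeta:=\lim_i\tau_i$. If $\zeta=\infty$, the whole trajectory lies in a compact subset of $\D$, and so it keeps a positive distance from $\Ob$.

\section{Noise Margin and Mission-Level Safety}
\label{sec:main}
This section proves the safety results. It\^o's formula for $\log\psi$ along~\eqref{eq:limit} contains the second-order term $\dv_B((A-I)u^\circ)$. This term vanishes for matched noise, but in general it has no sign and is unbounded near an obstacle. We first control it in the mean and along paths. We then prove safety for~\eqref{eq:limit} and transfer it to Algorithm~\ref{alg:main}.

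\subsection{Two Estimates Under Mismatched Noise}
Both lemmas use the setting of Lemma~\ref{lem:reverse}. Let $\rho$ be a bounded probability density with compact support, let $r$ be the probability density proportional to $(1+|x|)^{-n-1}$, and define
\begin{equation*}
\mathcal S:=\log\rho(x_0)-\log r(x_T)-\int_0^T\dv F\,dt.
\end{equation*}

\begin{lemma}[Entropy bound on a divergence]
\label{lem:entropy}
Let $b$ and $p$ be regular fields. Let $P$ be the law of the diffusion~\eqref{eq:ref} with the additional drift $Bb$ and the initial density $\rho$. Then
\begin{equation}
\E_P\!\int_0^T\!\Bigl(\dv_Bp+\tfrac12|p+b|_{A^{-1}}^2\Bigr)dt\geq-\E_P[\mathcal S].
\label{eq:entropy}
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Girsanov's theorem, $P$ and a second probability measure $P'$ are given by
\begin{align*}
dP&=\rho(x_0)\exp\Bigl(M_T^b-\tfrac12\int_0^T|b|_{A^{-1}}^2dt\Bigr)d\Q,\\
dP'&:=r(x_T)\exp\Bigl(\widehat M_T^p-\tfrac12\int_0^T|p|_{A^{-1}}^2dt\Bigr)d\widehat\Q.
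\end{align*}
Lemma~\ref{lem:reverse} with $t=T$ shows that $\log(dP/dP')$ equals
\begin{equation*}
\mathcal S+M_T^{b+p}+\int_0^T\Bigl(\dv_Bp+\tfrac12|p|_{A^{-1}}^2-\tfrac12|b|_{A^{-1}}^2\Bigr)dt.
\end{equation*}
Its mean under $P$ is a relative entropy and is nonnegative. Substituting $\E_P[M_T^{b+p}]=\E_P\int_0^T(b+p)^\top A^{-1}b\,dt$ gives~\eqref{eq:entropy}.
\end{IEEEproof}

For a regular $v$, define
\begin{equation*}
N_t^v:=v(t,x_t)-v(0,x_0)-\int_0^t\Lg v\,ds,
\end{equation*}
and let $N_*^v:=\sup_{t\leq T}|N_t^v|$ and $\Omega_R:=\{\sup_t|x_t|\leq R\}$. Along a rollout, $N^v$ is a martingale. The next lemma shows that it still obeys a martingale maximal inequality when the noise is different.

\begin{lemma}[Maximal inequality]
\label{lem:maximal}
For all $\ell,\eta>0$,
\begin{equation}
\Q\Bigl(\Omega_R,\ \int_0^T|\nabla_Bv|^2dt\leq\eta,\ N_*^v\geq\ell\Bigr)\leq C_R\,\eta/\ell^2,
\label{eq:maximal}
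\end{equation}
where $C_R$ is independent of $v$ and depends on $A$ only through $\underline a$ and $\bar a$.
\end{lemma}
\begin{IEEEproof}
Set $p=(A-I)\nabla_Bv$. It\^o's formula and~\eqref{eq:lz} give
\begin{align*}
N_t^v&=M_t^{A\nabla_Bv}+\tfrac12\int_0^t\dv_Bp\,ds\\
&=M_t^{A\nabla_Bv-p/2}-\tfrac12\bigl(\widehat M_T^p-\widehat M_{T-t}^p\bigr).
\end{align*}
Both quadratic variations are at most $C\int_0^T|\nabla_Bv|^2dt$. Stop each martingale when its quadratic variation exceeds $C\eta$, and apply Doob's inequality. For the first, use $\Q$ restricted to $\{|x_0|\leq R\}$. For the second, use $\widehat\Q$ restricted to $\{|x_T|\leq R\}$, together with $\Q\leq e^{T\|\dv F\|_\infty}\widehat\Q$. The mass of each restriction is the volume of the ball.
\end{IEEEproof}

\subsection{Safety Under Continuous Replanning}
We now prove the main result, which assumes nothing about $\Ob$ except that it is closed.

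\begin{theorem}[Noise margin]
\label{thm:main}
Suppose that Assumption~\ref{ass:reg} holds, that $\nu\geq0$ is smooth on $[0,1]$ and satisfies~\eqref{eq:nu}, and that $\Theta\succeq0$ satisfies
\begin{equation}
\Theta+\nu(1)I\succ0,\qquad\Theta+\nu(0)I\prec2I.
\label{eq:margin}
\end{equation}
Then, for every closed $\Ob$, every feasible $(0,x_0)$, and every admissible $d$, the closed loop~\eqref{eq:limit} has $\zeta=\infty$ almost surely. In particular, it avoids $\Ob$ on $[0,T]$ with probability one.
\end{theorem}
\begin{IEEEproof}
Since $\nu$ is nonincreasing, there are $0<\underline a\leq\bar a<2$ with $\underline aI\preceq\Theta+\nu(q)I\preceq\bar aI$ for all $q$. Until Step~5, we take $d=0$ and draw $x_0$ from a bounded density $\rho$ supported in a compact set of feasible states.

With $\psi_j$ from Lemma~\ref{lem:approx}, set
\begin{equation*}
\phi_j:=\log\psi_j,\quad u_j:=\nabla_B\phi_j,\quad A_j:=\Theta+\nu(\psi_j)I.
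\end{equation*}
These functions are regular. Let $x^j$ solve~\eqref{eq:limit} with $(u_j,A_j)$ in place of $(u^\circ,A)$, using the same $x_0$ and $w$ as $x$. Let $P_j$ be its law, $\E_j$ its expectation, and $\Q_j$ the measure~\eqref{eq:ref} for $A_j$. Constants $C$ do not depend on $j$. Lemma~\ref{lem:approx} gives $\phi_j(0,\cdot)\geq-C$ on the support of $\rho$, and
\begin{equation}
\Lg\phi_j\geq c-\tfrac12|u_j|^2.
\label{eq:hj}
\end{equation}

\emph{Step 1: bounded energy.} The generator of $x^j$ is~\eqref{eq:ref} with the additional drift $Bb$, where
\begin{equation*}
b=(1+e)u_j,\qquad e:=-\tfrac12\psi_j\nu'(\psi_j).
\end{equation*}
Let $p=(A_j-I)u_j$. It\^o's formula and~\eqref{eq:hj} give
\begin{multline*}
2\E_j[\phi_j(T,x_T)-\phi_j(0,x_0)]\\
\geq\E_j\int_0^T\bigl(2c+(1+2e)|u_j|^2+\dv_Bp\bigr)dt.
\end{multline*}
We bound the last term by Lemma~\ref{lem:entropy}, in which $p+b=(A_j+eI)u_j$. Along an eigenvector of $A_j$ with eigenvalue $a$, the resulting quadratic form in $u_j$ has the coefficient
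\begin{equation}
1+2e-\frac{(a+e)^2}{2a}=1-\frac a2+e\Bigl(1-\frac e{2a}\Bigr)\geq1-\frac{\bar a}2.
\label{eq:key}
\end{equation}
The inequality holds because $0\leq e\leq2\nu(\psi_j)\leq2a$ by~\eqref{eq:nu}. Using $\phi_j(T,\cdot)\leq-c_T$, we obtain
\begin{multline}
\E_j\Bigl[c_T(x_T)+\int_0^T\Bigl(c+\frac{2-\bar a}4|u_j|^2\Bigr)dt\Bigr]\\
\leq\E_j\bigl[-\log\psi_j(0,x_0)+\tfrac12\mathcal S\bigr].
\label{eq:cost}
\end{multline}
Let $\mathcal E_j:=\E_j\int_0^T|u_j|^2dt$, which is finite. Gr\"onwall's inequality gives $\E_j\sup_t|x_t|\leq C(1+\mathcal E_j^{1/2})$. By Jensen's inequality, the right side of~\eqref{eq:cost} is at most $C+C\log(1+\mathcal E_j)$. Since $\bar a<2$, it follows that $\mathcal E_j\leq C$.

The entropy of $P_j$ relative to the probability measure $\rho(x_0)\Q_j$ is $\frac12\E_j\int_0^T|b|_{A_j^{-1}}^2dt$, and so it is also at most $C$. For probability measures with relative entropy $H(P|Q)$, every event $E$ satisfies $P(E)\leq(H(P|Q)+\log2)/\log(1+1/Q(E))$. Hence, for every $R$,
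\begin{equation}
P_j(E)\leq\frac CR+\frac{C}{\log\bigl(1+[C\,\Q_j(E\cap\Omega_R)]^{-1}\bigr)}.
\label{eq:transfer}
\end{equation}

\emph{Step 2: the mean weight stays positive.} By~\eqref{eq:hj},
\begin{equation*}
\inf_{t\leq T}\phi_j(t,x_t)\geq-C-\tfrac12\int_0^T|u_j|^2dt-N_*^{\phi_j}
\end{equation*}
under $P_j$. The integral exceeds $\eta$ with probability at most $C/\eta$. Apply~\eqref{eq:maximal} and~\eqref{eq:transfer} to the event that it is at most $\eta$ while $N_*^{\phi_j}\geq\ell$. Letting first $\ell$, and then $\eta$ and $R$, tend to infinity gives
\begin{equation}
\lim_{\varepsilon\to0}\ \sup_jP_j\Bigl(\inf_{t\leq T}\psi_j(t,x_t)<\varepsilon\Bigr)=0.
\label{eq:tight}
\end{equation}
The coefficients of $x^j$ converge to those of $x$, with their derivatives, uniformly on compact subsets of $\D$. Thus $x^j\to x$ uniformly on $[0,\tau_i\wedge T]$ in probability, for every $i$. Fatou's lemma, Step~1, and~\eqref{eq:tight} now give, almost surely,
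\begin{equation}
\int_0^{\zeta\wedge T}|u^\circ|^2dt<\infty,\qquad
\psi_*:=\inf_{t<\zeta,\ t\leq T}\psi(t,x_t)>0.
\label{eq:finite}
\end{equation}

\emph{Step 3: no jump at the obstacle.} Since $\psi$ may be discontinuous, $\psi_*>0$ does not yet exclude a collision. We show that
\begin{equation}
Z_j:=\sup_{t<\zeta,\ t\leq T}(\psi-\psi_j)^+(t,x_t)\to0
\label{eq:nojump}
\end{equation}
in probability. Let $v=\psi_l-\psi_j$. The marginals of $\Q_l$ have uniformly bounded densities, so Lemma~\ref{lem:approx}(iii) gives $\Q_l(\Omega_R,\ \int_0^T|\nabla_Bv|^2dt>\eta)\to0$ as $j,l\to\infty$, for every $\eta>0$. Together with~\eqref{eq:maximal} and~\eqref{eq:transfer}, this shows that $N_*^v\to0$ in $P_l$-probability as $j,l\to\infty$. Also, $v(0,\cdot)\to0$ uniformly on the support of $\rho$.

At distance greater than $2/l$ from $\Ob$, Lemma~\ref{lem:approx}(ii) gives $\Lg v\leq cv$. As long as $x^l$ has stayed in this region, Gr\"onwall's inequality gives
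\begin{equation*}
v(t,x_t^l)\leq G_{jl}:=e^{T\|c\|_\infty}\bigl(|v(0,x_0)|+N_*^v\bigr).
\end{equation*}
For fixed $i$, the process $x^l$ stays in this region on $[0,\tau_i\wedge T]$ with probability tending to one as $l\to\infty$. Letting first $l$ and then $i$ tend to infinity, we obtain
\begin{equation*}
\Pr(Z_j>\varepsilon)\leq\limsup_{l\to\infty}P_l(G_{jl}>\varepsilon/2).
\end{equation*}
The right side tends to zero as $j\to\infty$, which proves~\eqref{eq:nojump}.

\emph{Step 4: almost every initial state.} On $\{\zeta\leq T\}$, the finite energy in~\eqref{eq:finite} implies that $x_t$ has a limit $x_\zeta$ as $t\uparrow\zeta$. The point $(\zeta,x_\zeta)$ is outside $\D$, so $\psi(\zeta,x_\zeta)=0$. By continuity of $\psi_j$,
\begin{equation*}
0<\psi_*\leq\psi_j(\zeta,x_\zeta)+Z_j
\end{equation*}
on this event. The right side tends to zero in probability by Lemma~\ref{lem:approx}(i) and~\eqref{eq:nojump}. Hence $\Pr(\zeta\leq T)=0$. Since $\rho$ is arbitrary, the theorem holds with $d=0$ for almost every feasible state. The same proof applies from any initial time $s<T$.

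\emph{Step 5: every initial state and error.} Fix a feasible $(0,x_0)$ and take $d=0$. The measure $dt\,\Pr(x_t\in dx,\ t<\zeta)$ solves the forward Kolmogorov equation of~\eqref{eq:limit} in $\D$ for $0<t<T$. The matrix $A^{1/2}$ is invertible, and the Stratonovich drift differs from $F$ by a combination of the columns of $B$, so this equation satisfies the bracket condition. The measure therefore has a density. For almost every $s$, Step~4 and the Markov property give $\Pr(s<\zeta\leq T)=0$. Since $\zeta>0$, letting $s\downarrow0$ gives $\Pr(\zeta\leq T)=0$.

Finally, $A^{-1/2}d$ is bounded for an admissible $d$. By Girsanov's theorem, an equivalent change of measure removes $d$ from~\eqref{eq:limit}, and it preserves null events.
\end{IEEEproof}

The proof also bounds the mission cost by the free energy $-\log\psi$ and an entropy term.

\begin{corollary}[Closed-loop cost]
Under the hypotheses of Theorem~\ref{thm:main}, let $d=0$, let $\bar a=\lambda_{\max}(\Theta)+\nu(0)$, and let $x_0$ have a bounded density $\rho$ supported in a compact set of feasible states. Then~\eqref{eq:cost} holds for the closed loop~\eqref{eq:limit}, with $(\psi,u^\circ)$ in place of $(\psi_j,u_j)$.
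\end{corollary}
\begin{IEEEproof}
Since $\zeta=\infty$, we have $x^j\to x$ uniformly on $[0,T]$ in probability. Apply Fatou's lemma to the left side of~\eqref{eq:cost}. The right side converges, because $\E_j|x_T|\leq C$ makes $\log r(x_T)$ uniformly integrable.
\end{IEEEproof}

\begin{remark}[Constraints revealed online]
Suppose that $\Ob$ and the end of the planning interval are replaced at finitely many fixed times, possibly as functions of the past trajectory. Theorem~\ref{thm:main} holds from every feasible state, so it applies after each update. Almost surely, \eqref{eq:limit} remains safe unless an update leaves it in a state from which no input is safe.
\end{remark}

\subsection{Safety With a Fixed Batch Size or Quota}
The next theorem concerns Algorithm~\ref{alg:main} itself. Neither $N_s$ nor $K$ is required to grow, and $\Theta$ may be singular or zero.

\begin{theorem}[Finite-sample mission-level safety]
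\label{thm:finite}
Suppose that Assumption~\ref{ass:reg} holds. Use the batch rule with any $N_s\geq1$ and $\Theta\prec I$, or the quota rule with any $K\geq1$ and $\Theta\prec(2-1/K)I$. For every closed $\Ob$, feasible $(0,x_0)$, bound $\bar d$, and $\delta_{\mathrm{mis}}>0$, there are $\Delta_0,q_{\min}>0$ such that the plant~\eqref{eq:plant} satisfies
\begin{equation}
\Pr\bigl(\psi(t,x_t)\geq q_{\min}\text{ for all }t\in[0,T]\bigr)\geq1-\delta_{\mathrm{mis}}
\label{eq:finitesafe}
\end{equation}
for all $\dt\leq\Delta_0$ and all admissible $d$. In particular, \eqref{eq:goal} holds. At every step with $\psi\geq q_{\min}$, the conditional expected number of rollouts is at most $N_s+1/q_{\min}$ for the batch rule and $K/q_{\min}$ for the quota rule.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:moments}, the hypotheses of Theorem~\ref{thm:main} hold, and $A\succeq\nu(1)I\succ0$. Given $\delta>0$, choose a compact $\mathcal K\subset\D$ such that~\eqref{eq:limit} with $d=0$ leaves the relative interior of $\mathcal K$ with probability at most $\delta$. Choose regular $\tilde u$ and $\tilde\nu\geq\nu(1)$ that agree with $u^\circ$ and $\nu(\psi)$ on $\mathcal K$. At steps that start outside $\mathcal K$, modify the controller to draw $\xi_k\sim\mathcal N(\tilde u\dt,\tilde\nu I\dt)$. This does not change the probability of leaving $\mathcal K$, and~\eqref{eq:moments} now holds uniformly with $(\tilde u,\tilde\nu)$.

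Take any sequence $\dt\to0$ with any admissible errors. The moment bounds make $(x,\int_0^\cdot d_s\,ds)$ tight in the uniform topology. A second-order expansion of test functions, as in~\cite[Sec.~11.2]{sv}, shows that every limit point solves the martingale problem with drift $F+B(\tilde u+d)$ and diffusion matrix $B(\Theta+\tilde\nu I)B^\top$, for an adapted $d$ with $|d|\leq\bar d$. By Girsanov's theorem and the Cauchy--Schwarz inequality, such a process leaves the interior of $\mathcal K$ with probability at most
\begin{equation*}
\sqrt\delta\,\exp\bigl(\bar d^2T/(2\nu(1))\bigr).
\end{equation*}
This event is closed in path space, so the same bound holds for the limit superior along the sequence. Choose $\delta$ to make the bound smaller than $\delta_{\mathrm{mis}}$, and set $q_{\min}=\min_{\mathcal K}\psi$. Since the sequence was arbitrary, \eqref{eq:finitesafe} follows.

The mean number of rollouts up to one acceptance is $1/\psi$, and completing a batch adds fewer than $N_s$. This gives the last claim.
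\end{IEEEproof}

\begin{remark}[Interpretation and scope]
The concentration bound in~\cite{nakka} assumes that the mean weight is at least $q_{\min}$ at the reached states. In our setting, this is a conclusion. Contraction is not needed for safety, although the tracking feedback affects $q_{\min}$ and hence the computational effort. The constants $q_{\min}$ and $\Delta_0$ depend on the mission and can be very small. The rollouts are simulated exactly up to time $T$, and the applied input has fluctuations of order $\dt^{-1/2}$, so input saturation is not covered.
\end{remark}

\section{Analytical Examples}
\label{sec:examples}
This section shows that the margins cannot be enlarged. All the examples use the integrator $F=0$, $B=I$, with $c=c_T=0$ and $d=0$.

\subsection{Example 1: A Flat Wall}
\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $\nu$ correspond to the batch rule, the quota rule, or infinite samples, and suppose that $\lambda_{\max}(\Theta)+\nu(0)>2$. For the integrator, there are a static half-space obstacle and a feasible $x_0$ from which~\eqref{eq:limit} collides with probability at least $1/2$. For either rule of Algorithm~\ref{alg:main}, the collision probability from some feasible $x_0$ stays bounded away from zero as $\dt\to0$.
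\end{theorem}
\begin{IEEEproof}
Let $y$ be the coordinate along a unit eigenvector for $\theta:=\lambda_{\max}(\Theta)$, and let the obstacle be $\{y\leq0\}$. Then $\psi=\operatorname{erf}(y/\sqrt{2(T-t)})$ for $y>0$. This function is concave in $y$ and vanishes at $y=0$, so $0\leq\partial_y\log\psi\leq1/y$. Choose $a>2$ and $y_1>0$ such that $\theta+\nu(\psi)\geq a$ for $y\leq y_1$ and $t\leq T/2$. Fix $0<\alpha<1-2/a$.

In this region, the drift of $y^\alpha$ under~\eqref{eq:limit} is at most
\begin{equation*}
\alpha y^{\alpha-2}\bigl(1-\tfrac a2(1-\alpha)\bigr)\leq-\kappa
\end{equation*}
for some $\kappa>0$. Let $\sigma$ be the exit time of $y$ from $(0,y_1)$, truncated at $T/2$. Optional stopping gives $\E[y_\sigma^\alpha]+\kappa\E[\sigma]\leq y_0^\alpha$. Hence $\Pr(y_\sigma=0)\geq1-Cy_0^\alpha$, which exceeds $1/2$ for small $y_0$.

For Algorithm~\ref{alg:main}, the $y$-coordinate of an accepted rollout is a diffusion with unit noise and drift $\partial_y\log\psi$. We compare it with the three-dimensional Bessel process $R$ that has the same initial value $y$ and the same noise. Its first increment is then a Brownian increment plus a term $\Lambda$ with $0\leq\Lambda\leq\int_0^{\dt}ds/R_s$. Since $1/R$ is a supermartingale, $\E\Lambda\leq\dt/y$. The integral is the increment of $R$ minus a Brownian increment, so $\E\Lambda^3\leq C\dt^{3/2}$.

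Let $S$ be the plant increment of $y$ over one step, divided by $y$, and let $\epsilon=\dt/y^2\leq1$. Using $\E\Lambda^2\leq(\E\Lambda\,\E\Lambda^3)^{1/2}$, we obtain
\begin{equation*}
\E S\leq\epsilon,\qquad\E S^2\geq a\epsilon-C\epsilon^{9/8},\qquad\E|S|^3\leq C\epsilon^{3/2}.
\end{equation*}
For all real $S$, we have $(1+S)_+^\alpha\leq1+\alpha S-\frac12\alpha(1-\alpha)S^2+C|S|^3$. Thus, for suitable $C_0,\kappa'>0$, the mean of $y_+^\alpha$ decreases by at least $\kappa'\dt$ at each step with $C_0\sqrt{\dt}\leq y\leq y_1$ and $t\leq T/2$. Optional stopping shows that, for small fixed $y_0$, the plant reaches $y<C_0\sqrt{\dt}$ by time $T/2+\dt$ with probability at least $1/2$.

If it has not collided by then, its next control displacement is at most $C\sqrt{\dt}$ with probability at least $1/2$. The process noise is independent of this displacement and has variance $\theta\dt$, where $\theta>1$. It therefore causes a collision in that step with a probability bounded below independently of $\dt$.
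\end{IEEEproof}

A larger batch does not enlarge the margin, because close to the wall a successful batch typically contains one accepted rollout. Waiting for a second accepted rollout raises the margin from $1$ to $3/2$.

\subsection{Example 2: A Symmetric Obstacle}
Let $n=1$, $\Ob=\{T\}\times[-1,1]$, $x_0=0$, and $\Theta=0$. With infinite samples, symmetry gives $u^\circ(t,0)=0$, and the plant collides. The first condition in~\eqref{eq:margin} therefore cannot be dropped. By Theorem~\ref{thm:finite}, every finite batch size makes the risk of the same mission tend to zero with $\dt$, because the sampling error breaks the tie.

\subsection{Example 3: An Unknown Actuator Gain}
An uncertain mass or thrust coefficient multiplies the input, so it does not produce a bounded error. The last result treats this case for the infinite-sample law.

\begin{proposition}[Gain and noise margin]
\label{prop:gain}
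Let $\nu\equiv0$ and $\Theta=aI$ with $a>0$, and replace $u^\circ$ in~\eqref{eq:limit} by $gu^\circ$ with $g>0$. If $2g>\max\{1,a\}$, the conclusion of Theorem~\ref{thm:main} holds for every system that satisfies Assumption~\ref{ass:reg}. If $2g<\max\{1,a\}$, it fails for the scalar integrator and some obstacle.
\end{proposition}
\begin{IEEEproof}
In Step~1, use $\mu\phi_j$ in place of $2\phi_j$, with $b=gu_j$ and $p=\frac\mu2(a-1)u_j$. The coefficient~\eqref{eq:key} becomes
\begin{equation*}
\mu\bigl(g-\tfrac12\bigr)-\frac{(g+\mu(a-1)/2)^2}{2a}.
\end{equation*}
For $a\neq1$, take $\mu=2g/|a-1|$. The coefficient is then $\mu(g-\frac12)$ if $a<1$, and $g(2g-a)/(a(a-1))$ if $a>1$. For $a=1$, take $\mu$ large. In each case it is positive when $2g>\max\{1,a\}$. This gives $\mathcal E_j\leq C$, and the rest of the proof is unchanged.

If $2g<a$, the wall of Theorem~\ref{thm:sharp} applies with $\alpha<1-2g/a$. If $2g<1$, take $\Ob=\{T\}\times(-\infty,0]$. Then $\psi=\Phi(z)$, where $z=x/\sqrt{T-t}$ and $\Phi$ is the standard normal distribution function. In the time $-\log(T-t)$, the process $z$ has noise intensity $a$ and drift $z/2+g\Phi'(z)/\Phi(z)$. This drift is asymptotic to $-(\frac12-g)|z|$ as $z\to-\infty$. From a sufficiently negative $x_0$, with positive probability $x_t<0$ for all $t<T$, and hence $\zeta\leq T$.
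\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
We identified the noise margin of sampling-based MPC under fast replanning, for systems that satisfy Assumption~\ref{ass:reg} and have unbounded inputs and disturbances in the input channel. Averaging a fixed number $K$ of accepted rollouts drives the collision probability to zero, for arbitrary closed obstacles and from every feasible state, if the process noise is below $2-1/K$ times the sampling noise. The constant is $1$ for a redrawn batch of fixed size, and it is $2$ for the infinite-sample law with nondegenerate noise. A flat wall shows that each constant is sharp.

Convergence rates in the replanning period, the behavior exactly on the margin, input saturation, and noise outside the input channel remain open.

\end{document}
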